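\documentclass[aps,prx,onecolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ii}{\mathrm i}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\ph}{\mathrm{phys}}
\newcommand{\fG}{\mathrm{fG}}

\begin{document}

\title{The entanglement cost of noisy Majorana pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the many-copy formation of a noisy Majorana pair $\tau_t$ with correlation $0<t<1$, under parity superselection. For every such $t$, we find in closed form the optimal rate for decompositions into pure Gaussian states with vanishing error. Explicit non-Gaussian states achieve a strictly lower rate, namely half the one-copy formation value. The regularized entanglement of formation of a fermionic Gaussian state is therefore not always attained by Gaussian decompositions. We also prove a converse for all physical states and any number of modes: the regularized formation value is at least a universal fraction of the free-fermion entropy formula evaluated on the cross covariances, and the fraction tends to one when these are small. This fixes the cost of every Gaussian state with vanishing local covariances up to a universal factor. As $t\to0$, the cost of $\tau_t$ is asymptotic to $\frac14t^2\log(1/t)$, while Gaussian decompositions need twice as much. The exact physical cost at fixed $t$ remains open.
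\end{abstract}

\maketitle

\section{Introduction}

Preparing many copies of an entangled state together can be cheaper than preparing them one at a time. For fermions this already happens in the two-mode Gaussian state
\begin{equation}
 \tau_t=\tfrac14(1+t\,\ii ab),\qquad 0\le t\le1,
\end{equation}
where $a$ is one of Alice's two Majoranas and $b$ is one of Bob's. Its entanglement of formation is
\begin{equation}
 f(t)=h\Bigl(\tfrac{1+\sqrt{1-t^2}}2\Bigr),
\end{equation}
with $h$ the binary entropy. Salek, Negari, Smith, Eisert, and Leung showed that regularization halves this value at $t=1$, and that Gaussian decompositions achieve the halving~\cite{Salek}. For $t<1$ they evaluated one and two copies, and left the regularization open. Adesso then found a gap between Gaussian and general decompositions on four modes, and asked whether Gaussian decompositions might still attain the regularized value~\cite{Adesso}.

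We answer the latter question negatively and settle the former to leading order at weak correlation. Let $\EF^{\ph,\infty}$ and $\EF^{\fG,\infty}$ be the regularized physical and Gaussian roofs. Let $R^{\fG}$ be the Gaussian rate when a vanishing error is allowed. For every $0<t<1$ we prove
\begin{equation}\label{eq:intro1}
 \EF^{\ph,\infty}(\tau_t)\le\frac{f(t)}2
 <R^{\fG}(\tau_t)=\frac{t}{2u}f(u)\le\EF^{\fG,\infty}(\tau_t),
\end{equation}
where $u\in(t,1)$ is the solution of
\begin{equation}\label{eq:u}
 2t(1-u^2)=u(1-t^2).
\end{equation}
The obstruction is a variance. The pure Gaussian state that carries a given correlation most cheaply has twice the fluctuations of the target, and mixing cannot reduce them. A non-Gaussian state can suppress these fluctuations at no extensive cost.

Our second result is a converse that assumes no Gaussianity. Let $r_j$ be the singular values of the Alice--Bob covariance block of any physical state $\rho$. Then
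\begin{equation}\label{eq:intro2}
 \EF^{\ph,\infty}(\rho)\ge\frac c2\sum_jf(r_j)
\end{equation}
with a universal $c>0$, which may be taken arbitrarily close to one when all $r_j$ are small enough. For a pure Gaussian state, $\frac12\sum_jf(r_j)$ is exactly the entanglement entropy. Thus the free-fermion formula bounds the entanglement of every interacting pure state from below, up to a constant. Together the two results give
\begin{equation}\label{eq:intro3}
 \EF^{\ph,\infty}(\tau_t)\sim\tfrac12f(t)\sim\tfrac14t^2\log\tfrac1t,
 \qquad \EF^{\fG,\infty}(\tau_t)\sim f(t)
 \qquad(t\to0).
\end{equation}
The factor two of Ref.~\cite{Salek} therefore returns at weak correlation, where Gaussian decompositions lose it entirely. We do not prove that the first inequality in Eq.~\eqref{eq:intro1} is an equality.

The closest earlier lower bound is Theorem~5 of Ref.~\cite{Adesso}, which treats two modes per party. Our converse is a logarithmic Sobolev inequality for even states. The fermionic inequality of Gross and of Carlen and Lieb~\cite{Gross,CarlenLieb} is vacuous at weak correlation. Such inequalities were used to compute the cost of isotropic qudit states in Ref.~\cite{Fang}. Our non-Gaussian states adapt the extremal functions near Hamming spheres known from the hypercube~\cite{FT,PS}. That matching marginals suffices for formation is the theme of Refs.~\cite{Schmitt,PG} in ordinary quantum theory; we argue directly. The converse studies a minimizer, as Rothaus did~\cite{Rothaus}, and its second variation, as Gour and Friedland did~\cite{GF}. It also uses a positivity argument on a strip, related to Refs.~\cite{MSS,VW}, and a de Finetti argument in the manner of St{\o}rmer~\cite{Stormer}.

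Section~\ref{sec:setting} sets the notation. Section~\ref{sec:pair} proves Eq.~\eqref{eq:intro1}, and Sec.~\ref{sec:converse} proves Eqs.~\eqref{eq:intro2} and \eqref{eq:intro3}. Two supporting lemmas are proved in the appendices.

\section{Fermionic setting and formation rates}\label{sec:setting}

Majoranas are Hermitian and satisfy $\{\gamma_j,\gamma_k\}=2\delta_{jk}$. A state is physical, or even, if it commutes with the parity $P$. Tensor products are fermionic products, and logarithms are natural. The cross covariance block has entries $\langle\ii a_jb_k\rangle$, where $a_j$ and $b_k$ run over Alice's and Bob's Majoranas. The letters $c$ and $C$ denote universal positive constants.

As in Ref.~\cite{Salek}, $\EF^{\ph}$ is the least average entanglement entropy over decompositions into pure states of definite parity. The roof $\EF^{\fG}$ admits only pure Gaussian states. For $\mathsf X\in\{\ph,\fG\}$ put
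\begin{equation}
 \EF^{\mathsf X,\infty}(\rho)=\lim_m\frac1m\EF^{\mathsf X}(\rho^{\otimes m}),\qquad
 R^{\mathsf X}(\rho)=\inf\Bigl\{\limsup_m\frac1m\EF^{\mathsf X}(\rho_m):\|\rho_m-\rho^{\otimes m}\|_1\to0\Bigr\}.
\end{equation}
Clearly $R^{\mathsf X}\le\EF^{\mathsf X,\infty}$. The physical roof equals the ordinary entanglement of formation once Alice is given a classical record of the total parity. Asymptotic continuity of the latter~\cite{Winter} gives $R^{\ph}=\EF^{\ph,\infty}$. We call this number the cost.

We use $f(0)=f'(0)=0$, $f(1)=\log2$, $f'(1)=1$, and, with $s=\sqrt{1-v^2}$,
\begin{equation}\label{eq:f}
 f''(v)=\frac{\artanh s-s}{s^3}=\frac13+\frac{s^2}5+\cdots,
 \qquad f(v)=\tfrac12v^2\log\tfrac1v+O(v^2).
\end{equation}
In particular, $f''$ is decreasing and at least $1/3$.

A \emph{block} consists of two pairs $(a_1,b_1)$ and $(a_2,b_2)$, which form one mode for each party. Put $Q_j=\ii a_jb_j$. The sector $Q_1=Q_2$ is spanned by two product occupation states. We label them $|00\rangle$ and $|11\rangle$, with $Q_1$ exchanging them. The Gaussian state $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$ has $\langle Q_1\rangle=v=2\sqrt{p(1-p)}$ and entanglement $f(v)$. The sector $Q_1=-Q_2$ also contains product occupation states.

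\section{Gaussian and non-Gaussian formation rates}\label{sec:pair}

Fix $0<t<1$. For $m$ copies of $\tau_t$, call $a_1,\dots,a_m$ and $b_1,\dots,b_m$ the active Majoranas, and put $T=\sum_jQ_j$. In the target state the $Q_j$ are independent signs of mean $t$.

\begin{theorem}[Exact Gaussian rate and a non-Gaussian advantage]\label{thm:pair}
With $u$ given by Eq.~\eqref{eq:u},
\begin{equation}
 \EF^{\ph,\infty}(\tau_t)\le\frac{f(t)}2<\frac t{2u}f(u)=R^{\fG}(\tau_t).
\end{equation}
\end{theorem}

The strict inequality holds because $u>t$ and $f$ is strictly convex with $f(0)=0$. We give the two constructions first and then the Gaussian converse.

\subsection{The two constructions}

\begin{lemma}[Matching the total correlation]\label{lem:match}
For even $m$, let $\rho_m$ be a state of the active Majoranas with $\EF^{\mathsf X}(\rho_m)\le mR+o(m)$. If the law of $(T-mt)/\sqrt m$ in $\rho_m$ converges to the centered normal law of variance $1-t^2$, then $R^{\mathsf X}(\tau_t)\le R$.
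\end{lemma}

\begin{proof}
Fix $\delta>0$. To approximate $M$ copies, take an even $m=(1-\delta)M+O(1)$. Prepare $\rho_m$ on the first $m$ copies, with their other Majoranas maximally mixed. Prepare the remaining copies separately, at most $\log2$ each.

Conjugate by a uniformly random product of the $Q_j$, and permute the copies at random. These unitaries preserve parity, Gaussianity, and entanglement. The result is a function of $T$, as is the target. Their trace distance is therefore the total variation distance between the two laws of $T$.

Each law is a convolution of a contribution from the first $m$ copies with the same binomial law, whose variance is of order $\delta M$. The first contributions can be coupled so that they differ by an even integer that is $o(\sqrt M)$ in probability. A shift by $k$ changes the binomial law by $O(|k|/\sqrt{\delta M})$ in total variation. The distance thus tends to zero, and $R^{\mathsf X}\le R+\delta\log2$.
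\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:pair}]
Group the active pairs into $n=m/2$ blocks.

For the Gaussian rate, put $\lfloor nt/u\rfloor$ blocks in the state with $\langle Q_1\rangle=\langle Q_2\rangle=u$. Put the others in product states with $Q_1=-Q_2$. The entanglement is at most $mtf(u)/(2u)$. The variable $T$ is a sum of independent bounded terms, with mean $mt+O(1)$ and variance
\[
 2m\frac tu(1-u^2)+O(1)=m(1-t^2)+O(1).
\]
The central limit theorem and Lemma~\ref{lem:match} give $R^{\fG}\le tf(u)/(2u)$.

For the physical rate, keep every block in the sector $Q_1=Q_2$. Let $|D_w\rangle$ be the normalized uniform superposition of the configurations with exactly $w$ blocks in $|11\rangle$. Fix a nonzero smooth function $\chi$ of compact support, and define
\begin{equation}\label{eq:packet}
 |\psi_v\rangle\propto\sum_w\chi\Bigl(\frac{w-np}{n^{1/3}}\Bigr)|D_w\rangle,
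 \qquad v=2\sqrt{p(1-p)},\quad p<\tfrac12 .
\end{equation}
This state has definite parity. Its Schmidt rank is at most $e^{nh(p)+o(n)}$, so its entanglement is at most $nf(v)+o(n)$. We have
\[
 T|D_w\rangle=2\sqrt{(w+1)(n-w)}\,|D_{w+1}\rangle+2\sqrt{w(n-w+1)}\,|D_{w-1}\rangle .
\]
On the support of $\psi_v$ both coefficients are $nv+O(n^{1/3})$. The second differences of the profile are $O(n^{-2/3})$. Hence $\|(T-mv)\psi_v\|=O(m^{1/3})$, uniformly for $v$ near $t$.

Now draw $v=t+Z\sqrt{(1-t^2)/m}$, where $Z$ is standard normal and conditioned on $|Z|\le\log m$. The resulting mixture satisfies Lemma~\ref{lem:match} with $R=f(t)/2$.
\end{proof}

\subsection{The Gaussian lower bound}

Define
\begin{equation}
 \beta=\frac{uf'(u)-f(u)}{1+u^2},\qquad \alpha=f'(u)-2\beta u .
\end{equation}
Then $\alpha u-\beta(1-u^2)=f(u)$, and both numbers are positive.

\begin{lemma}[Correlation and variance]\label{lem:variance}
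The entanglement of every pure Gaussian state of the $m$ copies satisfies
\begin{equation}\label{eq:variance}
 E(\psi)\ge\frac\alpha2\langle T\rangle_\psi-\frac\beta4\Var_\psi(T).
\end{equation}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:scalar}
 f(v)\ge\alpha ov-\beta o^2(1-v^2)\qquad(0\le v\le1,\ |o|\le1).
\end{equation}
The function $(1+u^2)/6-uf'(u)+f(u)$ has derivative $u(1/3-f''(u))\le0$. At $u=1$ it equals $\log2-2/3>0$. Thus $\beta\le1/6$, and $f(v)-\beta v^2$ is convex. Its tangent at $u$ is $\alpha v-\beta$, which proves Eq.~\eqref{eq:scalar} for $o=1$.

Let $v_0\in(0,1)$ solve $\alpha v_0=2\beta(1-v_0^2)$. For $v\ge v_0$ the right side is largest at $o=1$. For $v\le v_0$ its maximum is $\alpha^2v^2/[4\beta(1-v^2)]$. The function
\[
 (1-v^2)\frac{f(v)}{v^2}=(1-v^2)\int_0^1(1-s)f''(sv)\,ds
\]
is decreasing, so this case follows from the case $v=v_0$.

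By the modewise normal form~\cite{BR}, there are local Majorana bases $a'_{i1},a'_{i2}$ and $b'_{i1},b'_{i2}$ in which $\psi$ is a product of block states. In block $i$, the operators $\Sigma_i=\ii a'_{i1}b'_{i1}$ and $\ii a'_{i2}b'_{i2}$ agree on $\psi$ and have mean $v_i\in[0,1]$. Moreover $E(\psi)=\sum_if(v_i)$.

In these bases the coefficient matrix of $T$ is a contraction. Let $o_i\in[-1,1]$ be the average of its two diagonal entries in block $i$. Then $\langle T\rangle=2\sum_io_iv_i$. The vectors $(\Sigma_i-v_i)\psi$ are orthogonal to each other and to $\psi$, and have squared norms $1-v_i^2$. They satisfy
\[
 \operatorname{Re}\langle(\Sigma_i-v_i)\psi,T\psi\rangle=2o_i(1-v_i^2).
\]
Indeed, terms of $T$ joining two blocks change the block parities. Terms inside another block factor out. The off-diagonal terms in block $i$ have mean zero and anticommute with $\Sigma_i$.

Bessel's inequality gives $\Var(T)\ge4\sum_io_i^2(1-v_i^2)$. Summing Eq.~\eqref{eq:scalar} over $i$ finishes the proof.
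\end{proof}

\begin{proof}[Converse for Theorem~\ref{thm:pair}]
Suppose $\|\rho_m-\tau_t^{\otimes m}\|_1\to0$, and let $\mathbb E$ average over a pure Gaussian decomposition of $\rho_m$. Then $\mathbb E\langle T\rangle_\psi/m\to t$. Trace-norm convergence does not directly control $V_\psi=\Var_\psi(T)/m$, so we use characteristic functions.

For a Gaussian state~\cite{Klich},
\[
 \langle e^{\ii zT}\rangle_\psi^2=\det[1+D(e^{2\ii zH}-1)],
\]
where $D$ and $H$ are Hermitian contractions of size $4m$. The function $\log\langle e^{\ii zT}\rangle_\psi$ is therefore analytic and bounded by $Cm$ on a fixed disc. Cauchy's estimates give $V_\psi\le C$. For fixed real $z$ they also give
\[
 |\langle e^{\ii zT/\sqrt m}\rangle_\psi|=e^{-z^2V_\psi/2}+o(1),
\]
uniformly in $\psi$. Comparing with the target, we obtain
\[
 e^{-z^2(1-t^2)/2}\le\mathbb E\,e^{-z^2V_\psi/2}+o(1)
 \le1-\tfrac12z^2\,\mathbb EV_\psi+Cz^4+o(1).
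\]
Letting $m\to\infty$ and then $z\to0$ yields $\limsup\mathbb EV_\psi\le1-t^2$. By Eqs.~\eqref{eq:variance} and \eqref{eq:u},
\[
 \liminf_m\frac{\mathbb E\,E(\psi)}m\ge\frac{\alpha t}2-\frac{\beta(1-t^2)}4
 =\frac t{2u}\bigl[\alpha u-\beta(1-u^2)\bigr]=\frac t{2u}f(u).\qedhere
\]
\end{proof}

\section{A converse for all physical decompositions}\label{sec:converse}

\begin{theorem}[Entanglement from cross covariances]\label{thm:converse}
Let $\rho$ be a physical bipartite state whose cross covariance block has singular values $r_j$.
\begin{enumerate}
\item[(i)] $\EF^{\ph,\infty}(\rho)\ge\frac c2\sum_jf(r_j)$.
\item[(ii)] If all $r_j\le r_*$, and $r_*$ is below a universal threshold, then (i) holds with $c$ replaced by $1-C[\log(1/r_*)]^{-1/4}$.
\item[(iii)] If $\rho$ is Gaussian and both local covariance blocks vanish, then $\EF^{\ph,\infty}(\rho)\le\frac12\sum_jf(r_j)$.
\end{enumerate}
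\end{theorem}

\begin{corollary}[Weak correlation]
As $t\to0$, we have $\EF^{\ph,\infty}(\tau_t)\sim f(t)/2$ and $R^{\fG}(\tau_t)\sim\EF^{\fG,\infty}(\tau_t)\sim f(t)$.
\end{corollary}

\begin{proof}
The first statement follows from (ii) and (iii). Equation~\eqref{eq:u} gives $u\sim2t$, so $R^{\fG}\sim f(2t)/4\sim f(t)$. Finally $R^{\fG}\le\EF^{\fG,\infty}\le\EF^{\fG}(\tau_t)=f(t)$, the last equality being from Ref.~\cite{Salek}.
\end{proof}

\subsection{Reduction to an entropy inequality}

For an even state $\rho$ of a single system, put $t_j(\rho)=\Tr\sqrt\rho\,\gamma_j\sqrt\rho\,\gamma_j$.

\begin{theorem}[Entropy inequality for even states]\label{thm:lsi}
There is a universal $L_0$ with the following property. If $L_*\ge L_0$ and $0\le\lambda_j\le e^{-L_*}$, then every even state on any number of modes satisfies
\begin{equation}\label{eq:lsi}
 \sum_j\lambda_jt_j(\rho)\le S(\rho)+\bigl(1+CL_*^{-1/4}\bigr)\sum_j\frac{\lambda_j^2}{\log(1/\lambda_j)} .
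\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose local bases with $\langle\ii a_jb_j\rangle_\rho=r_j$. Let $A$ be the coefficient matrix of a physical pure state in the Alice-first occupation basis. Definite parity gives $|\langle\ii a_jb_j\rangle|=|\Tr A^\dagger\gamma_jA\gamma'_j|$, where $\gamma_j$ and $\gamma'_j$ are Majorana families on the two local spaces. Write $A=|A^\dagger|^{1/2}V|A|^{1/2}$ with $V$ a partial isometry. Cauchy--Schwarz gives
\[
 |\langle\ii a_jb_j\rangle|\le\tfrac12\bigl[t_j(AA^\dagger)+t'_j(A^\dagger A)\bigr].
\]
Both marginals are even and have the same entropy. Thus Eq.~\eqref{eq:lsi} holds with $\langle\ii a_jb_j\rangle$ in place of $t_j$ and the entanglement in place of $S$. Averaging over a decomposition of $\rho^{\otimes m}$ gives
\[
 \EF^{\ph,\infty}(\rho)\ge\sum_j\Bigl[\lambda_jr_j-\bigl(1+CL_*^{-1/4}\bigr)\frac{\lambda_j^2}{\log(1/\lambda_j)}\Bigr].
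\]

For (ii), take $\lambda_j=\frac12r_j\log(1/r_j)$ and use Eq.~\eqref{eq:f}. For (i), take $\lambda_j=\delta r_j\log(e/r_j)$ with a small universal $\delta$. Then $\log(1/\lambda_j)\ge\frac12\log(e/r_j)$. Each summand is at least $(\delta-4\delta^2)r_j^2\log(e/r_j)$, which is at least a constant times $f(r_j)$.

The state in (iii) is obtained from $\bigotimes_j\tau_{r_j}$ by local Gaussian unitaries and by adding or discarding local maximally mixed modes. Subadditivity and Theorem~\ref{thm:pair} give the bound, with Ref.~\cite{Salek} covering $r_j=1$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lsi}. By continuity we may assume that all weights are positive.

\subsection{The minimizer}

We use the Hilbert--Schmidt inner product on matrices. Put $\mathcal T(A)=\sum_j\lambda_j\gamma_jA\gamma_j$, and let $X$ minimize
\begin{equation}\label{eq:F}
 F(X)=S(X^2)-\langle X,\mathcal TX\rangle
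\end{equation}
over even $X\ge0$ with $\Tr X^2=1$. From now on $\rho=X^2$ and $t_j=t_j(\rho)$. A pure state has $F=0$, so
\begin{equation}\label{eq:Ssmall}
 S(\rho)\le\sum_j\lambda_jt_j .
\end{equation}

The matrix $X$ is invertible. Otherwise let $\Pi$ project onto its kernel. The Majoranas act irreducibly, so $\Tr\Pi\,\mathcal T(X)>0$. Adding $\varepsilon\Pi$ would then gain order $\varepsilon$ at an entropy cost of order $\varepsilon^2\log(1/\varepsilon)$.

Stationarity gives
\begin{equation}\label{eq:EL}
 \mathcal T(X)=WX,\qquad W=-\log\rho-F(X).
\end{equation}
Define
\[
 \Omega A=[\log X,A]=\tfrac12[A,W],\qquad
 \mathcal GA=\tfrac12\{W,A\}-\mathcal T(A),\qquad
 \kappa(\omega)=\omega\coth\tfrac\omega2 .
\]
Note that $\kappa(\omega)\ge\max\{2,|\omega|\}$. The divided difference of $-2x\log x$ at $x,y$ is $-\log x-\log y-\kappa(\log(x/y))$. The second variation on the unit sphere is therefore $\mathcal G-\kappa(\Omega)$. This map preserves Hermiticity and sends $X$ to $-2X$. Minimality thus shows that the form
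\begin{equation}\label{eq:H}
 \mathcal H(A,B)=\langle A,(\mathcal G-\kappa(\Omega))B\rangle+2\langle A,X\rangle\langle X,B\rangle
\end{equation}
is positive semidefinite on all even matrices.

Let $x_p$ be the eigenvalues of $X$. To a matrix $A$, written in the eigenbasis, attach the frequency measures
\[
 \mu_A=\sum_{p,q}x_px_q|A_{pq}|^2\,\delta_{\log(x_p/x_q)},\qquad d\nu_A=e^\omega d\mu_A .
\]
Write $\mu_j,\nu_j$ for $A=\gamma_j$, and $\mu_{jk},\nu_{jk}$ for $A=\gamma_j\gamma_k$. These $\mu$ are symmetric, these $\nu$ are probability measures, and $\mu_j$ has mass $t_j$. Put
\[
 I_j=\int\omega\,d\nu_j=\tfrac12\Tr W(\gamma_j\rho\gamma_j-\rho),\qquad
 \theta_j=\int\sech\omega\,d\mu_j .
\]

\subsection{Three facts about the frequencies}

The first lemma bounds high frequencies. Put $\eta_j(s)=e^{(1/2+\ii s)\Omega}\gamma_j$ and $L_j=\log(1/\lambda_j)$.

\begin{lemma}[Sum rule and tails]\label{lem:tail}
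For every $k$,
\begin{equation}\label{eq:sumrule}
 \frac12\sum_j\lambda_j\int_{\mathbb R}\frac{\|\{\eta_j(s),\gamma_k\}X\|_2^2}{\cosh\pi s}\,ds=I_k+2\lambda_kt_k .
\end{equation}
Moreover $I_k\le L_k+\log L_k+C$ and $\int\omega^6d\nu_k\le CL_k^6$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:EL} gives $\sum_j\lambda_j\eta_j(s)^\dagger\eta_j(s)=W$. We also have $\int e^{\ii s\omega}\sech(\pi s)\,ds=\sech(\omega/2)$. Expanding the square in the eigenbasis therefore shows that
\[
 \langle A,\mathcal GA\rangle=\frac12\sum_j\lambda_j\int\frac{\|\eta_j(s)A-A\eta_j(s)^\dagger\|_2^2}{\cosh\pi s}\,ds
\]
for every matrix $A$. Take $A=P\gamma_kX$. Since $X\eta_j^\dagger=\eta_jX$, the right side is the left side of Eq.~\eqref{eq:sumrule}. Since $\mathcal T(A)=AW-2\lambda_kPX\gamma_k$, we get $\langle A,\mathcal GA\rangle=I_k+2\lambda_kt_k$.

Now keep only $j=k$, and use
\[
 \|\{\eta_k(s),\gamma_k\}X\|_2\ge|\Tr\rho\{\eta_k(s),\gamma_k\}|
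 =\Bigl|\int e^{(1/2+\ii s)\omega}(1+e^{-2\omega})\,d\nu_k\Bigr| .
\]
Integrating the square over $s$ produces the kernel $2/(e^{-\omega}+e^{-\omega'})$, which is at least $e^{\min(\omega,\omega')}$. Hence
\[
 \nu_k([y,\infty))\le e^{-(y-y_0)/2},\qquad y_0=\log(4+2I_k/\lambda_k).
\]
It follows that $I_k\le y_0+2\le L_k+\log(4+2I_k)+2$, which gives the bound on $I_k$. The moment bound follows from this tail and from $\nu_k((-\infty,-y])\le e^{-2y}$.
\end{proof}

The second lemma bounds low frequencies by the entropy. It is proved in Appendix~\ref{app:low}.

\begin{lemma}[Low frequencies]\label{lem:low}
For every even full-rank state and all integers $n_j\ge1$,
\[
 \sum_j\frac{\theta_j}{n_j^2}\le19\Bigl(S(\rho)+\sum_j4^{-n_j}\Bigr).
\]
\end{lemma}

For the third lemma, take $N$ copies of the system, repeat the weights on each copy, and let $X$ minimize Eq.~\eqref{eq:F} on the whole. The $N$ copies of one Majorana form a \emph{class}. A bar denotes the average over indices, or over pairs of distinct indices, in one class. In the limit of large $N$ the frequencies of two such Majoranas add. Appendix~\ref{app:pair} proves the consequence that we need.

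\begin{lemma}[Pair frequencies]\label{lem:pair}
For every class and every fixed $y>0$, as $N\to\infty$,
\[
 \overline{\int|\omega|\,d\mu_{jk}}\ \ge\ y\,\Bigl(\overline{\mu_j(|\omega|\ge y)}\Bigr)^2-o(1).
\]
\end{lemma}

\subsection{Testing the minimizer with two Majoranas}

\begin{lemma}[Correlation at a minimizer]\label{lem:test}
For a class of weight $\lambda=e^{-L}$ with $L\ge L_0$, as $N\to\infty$,
\[
 \lambda\bar t\le\bigl(1+CL^{-1/4}\bigr)\frac{2\lambda^2}L+\frac{C\bar\theta}{L^3}+o(1).
\]
\end{lemma}

\begin{proof}
For distinct $j,k$ in the class, set
\[
 \Gamma=\gamma_j\gamma_k,\qquad \xi=X^{1/2}\Gamma X^{1/2},\qquad
 U=\{\Gamma,X\},\qquad Y=\gamma_jX\gamma_k-\gamma_kX\gamma_j .
\]
These matrices are even, and $\|\xi\|_2^2\le1$ is the mass of $\mu_{jk}$. Direct multiplication gives
\[
 U=2\cosh(\Omega/2)\xi,\qquad \langle X,Y\rangle=0,\qquad
 \langle U,Y\rangle=2(t_j+t_k),\qquad \|Y\|_2^2=2+2\|\xi\|_2^2 .
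\]
The anticommutation relations and Eq.~\eqref{eq:EL} give
\begin{equation}\label{eq:Tids}
 \mathcal T(\Gamma X)=\Gamma XW-2\lambda Y,\quad
 \mathcal T(X\Gamma)=WX\Gamma-2\lambda Y,\quad
 \mathcal T(\gamma_jX\gamma_k)=\gamma_jWX\gamma_k-2\lambda U .
\end{equation}
The first two identities imply
\[
 (\mathcal G-\kappa(\Omega))U=4\lambda Y-\frac{2\Omega}{\sinh(\Omega/2)}\,\xi .
\]
The last multiplier is at most $4$. Therefore
\begin{align}
 \mathcal H(U,U)&=8\lambda(t_j+t_k)-4\int\kappa\,d\mu_{jk}+8|\Tr\rho\Gamma|^2,\label{eq:UU}\\
 \operatorname{Re}\mathcal H(Y,U)&\ge8\lambda-8\|\xi\|_2 .\label{eq:YU}
\end{align}
A covariance matrix is a contraction, so $\overline{|\Tr\rho\Gamma|^2}\le1/(N-1)$. Positivity of Eq.~\eqref{eq:UU} and $\kappa\ge2$ then give
\begin{equation}\label{eq:xi}
 \overline{\|\xi\|_2}\le\sqrt{2\lambda\bar t}+o(1).
\end{equation}

The third identity in Eq.~\eqref{eq:Tids} gives
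\[
 \mathcal H(Y,Y)\le\langle Y,\mathcal GY\rangle
 =2(I_j+I_k)+8\lambda(t_j+t_k)-4\operatorname{Re}\Tr X\Gamma^\dagger X(\Omega\gamma_k)\gamma_j .
\]
To bound the trace, split $\Omega\gamma_k=A+B$ with $A=L^2\sin(\Omega/L^2)\gamma_k$. Then $\|A\|_\infty\le L^2$, because $e^{\ii s\Omega}$ is a unitary conjugation. The sixth-moment bound in Lemma~\ref{lem:tail} gives $\|XB\|_2\le C/L$. H\"older's inequality gives $\|X\Gamma^\dagger X\|_1\le\|\xi\|_2$. The trace is thus at most $L^2\|\xi\|_2+C/L$ in modulus. By Eq.~\eqref{eq:xi} and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:YY}
 \overline{\mathcal H(Y,Y)}\le4L+C\log L+o(1).
\end{equation}

Put $y=L-4\log L$, and rescale:
\[
 v=\frac L{2\lambda}\,\bar t,\qquad
 w=\frac L{2\lambda}\,\overline{\mu_j(|\omega|\ge y)},\qquad
 d=\frac{\bar\theta}{2\lambda^2L^3}.
\]
Since $\mu_j(|\omega|<y)\le e^y\theta_j$, we have $v\le w+d$.

Evaluate $\mathcal H$ on $U-(2\lambda/L)Y$, average over pairs, and divide by $16\lambda^2/L$. Positivity, Eqs.~\eqref{eq:UU}--\eqref{eq:YY}, and Lemma~\ref{lem:pair} give
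\[
 0\le2v-\frac yLw^2-1+4\sqrt{v/L}+\frac{C\log L}L+o(1).
\]
Insert $2\sqrt v\le1+v$ and $v\le w+d$. For large $L$ this yields
\[
 (w-1)^2\le CL^{-1/2}(1+w^2)+3d+o(1),
\]
and hence $(w-1)^2\le C(L^{-1/2}+d)+o(1)$. Thus $v\le1+CL^{-1/4}+CL^{1/4}d+o(1)$. Multiplying by $2\lambda^2/L$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Let $\Lambda=\sum_j\lambda_j^2/L_j$, summed over one copy. Let $J=\sum_j\lambda_jt_j$, summed over all $N$ copies at a minimizer. Lemma~\ref{lem:low} with $n_j=\lceil3L_j\rceil$, for which $4^{-n_j}\le\lambda_j^4$, and Eq.~\eqref{eq:Ssmall} give
\[
 \sum_j\frac{\theta_j}{L_j^3}\le\frac C{L_*}(J+N\Lambda).
\]
Sum Lemma~\ref{lem:test} over the classes and absorb the term $CJ/L_*$. The result is
\begin{equation}\label{eq:J}
 J\le2N\Lambda\bigl(1+CL_*^{-1/4}\bigr)+o(N).
\end{equation}

Let $F_N(s)$ be the minimum of Eq.~\eqref{eq:F} for the weights $s\lambda_j$, where $0\le s\le1$. It is a minimum of affine functions of $s$, and $F_N(0)=0$. At almost every $s$, the number $-sF_N'(s)$ equals the corresponding value of $J$. Applying Eq.~\eqref{eq:J} to these weights gives
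\[
 \limsup_N\frac{-F_N'(s)}N\le2s\Lambda\bigl(1+CL_*^{-1/4}\bigr).
\]
The functions $F_N'/N$ are uniformly bounded. Fatou's lemma therefore yields $\liminf_NF_N(1)/N\ge-\Lambda(1+CL_*^{-1/4})$. For any even one-copy state $\sigma$, the trial state $\sigma^{\otimes N}$ shows that $F(\sqrt\sigma)\ge F_N(1)/N$. This proves Eq.~\eqref{eq:lsi}.
\end{proof}

\section{Discussion}

At $t=1$ the total correlation $T$ does not fluctuate, and Gaussian decompositions are optimal. At every $0<t<1$ they are suboptimal, because they must spend entanglement to keep the fluctuations of $T$ as small as those of the target. The states of Eq.~\eqref{eq:packet} avoid this by narrowing the distribution of the pair number.

The logarithm in the weak-correlation law also separates the cost from simpler quantities. The mutual information of $\tau_t$ and its fermionic logarithmic negativity $\frac12\log(1+t^2)$ are both $O(t^2)$. The agreement between cost and negativity at $t=1$, noted in Ref.~\cite{Salek}, thus gives way to an unbounded ratio as $t\to0$.

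We conjecture that $\EF^{\ph,\infty}(\tau_t)=f(t)/2$ for all $t$. This would follow from the inequality $S(\rho)\ge\frac12\sum_jf(t_j(\rho))$ for even states. Theorem~\ref{thm:lsi} gives it up to a universal factor, and up to a factor tending to one for small $t_j$. The value of $\EF^{\fG,\infty}(\tau_t)$ at fixed $t$, where no error is allowed, is also undetermined; Theorem~\ref{thm:pair} bounds it from below.

\appendix

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}

We damp Alice's Majoranas and bound the resulting loss of mutual information, using Petz's resolvent method~\cite{Petz}.

Let $\psi$ be the purification of $\rho$ with coefficient matrix $X=\sqrt\rho$. The odd Hermitian matrix $z_j=\sech(\Omega)\gamma_j$ satisfies
\[
 \Tr X\gamma_jXz_j=\Tr\rho z_j^2=\theta_j .
\]
Hence Bob has an odd Hermitian operator $y_j$ with $\langle y_j^2\rangle=1$ and $|\langle a_jy_j\rangle|^2=\theta_j$.

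Evolve $\varrho_0=|\psi\rangle\langle\psi|$ by $\dot\varrho_s=\frac12\sum_j(a_j\varrho_sa_j-\varrho_s)$. For $s>0$ this state has full rank. Bob's marginal is constant, and $|\langle a_jy_j\rangle|^2=e^{-2s}\theta_j$. The mutual information starts at $2S(\rho)$ and decreases at the rate $\sum_j\Delta_j(s)$, where
\[
 \Delta_j=\tfrac12D(a_j\varrho a_j\|\varrho)-\tfrac12D(a_j\varrho_Aa_j\|\varrho_A).
\]
Thus $\sum_j\int_0^1\Delta_j\,ds\le2S(\rho)$.

Fix $s$ and $j$, and drop these indices. On odd operators define an inner product and a self-adjoint contraction $K$ by
\[
 (x,z)=\tfrac12\Tr\varrho(zx^\dagger+x^\dagger z),\qquad
 (x,Kz)=\tfrac12\Tr\varrho(zx^\dagger-x^\dagger z).
\]
In the eigenbasis of $\varrho$ one finds
\[
 \tfrac12D(a\varrho a\|\varrho)=(a,K\artanh(K)\,a)
 =\frac12\int_{-1}^1\frac{(a,(1-\zeta K)^{-1}a)-1}{\zeta^2}\,d\zeta .
\]
The same formula holds for $\varrho_A$, with the compression $K_A$ of $K$ to Alice's odd operators.

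By anticommutation, $y$ is orthogonal to all of Alice's odd operators. Also $(y,y)=1$ and $(y,Ky)=0$. Put $x_\zeta=(1-\zeta K_A)^{-1}a$ and $\phi(\zeta)=(y,Kx_\zeta)$. In the formula
\[
 (a,(1-\zeta K)^{-1}a)=\max_x\bigl[2\operatorname{Re}(a,x)-(x,(1-\zeta K)x)\bigr],
\]
take $x=x_\zeta+\zeta\phi(\zeta)y$. The bracket equals $(a,x_\zeta)+\zeta^2|\phi(\zeta)|^2$. Therefore $2\Delta\ge\int_{-1}^1|\phi|^2d\zeta$.

The Taylor coefficients of $\phi$ have modulus at most one, and $|\phi(0)|^2=e^{-2s}\theta$. On $[-\frac12,\frac12]$, the Taylor polynomial $p$ of degree $n-1$ is within $2^{1-n}$ of $\phi$. Expansion in Legendre polynomials gives $|p(0)|\le n\|p\|_{L^2[-1/2,1/2]}$. Consequently
\[
 e^{-2s}\theta_j/n_j^2\le4\Delta_j(s)+8\cdot4^{-n_j}.
\]
Summing over $j$ and integrating over $0\le s\le1$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

It suffices to prove the inequality in the limit along an arbitrary free ultrafilter $\mathcal U$. Let $J_1,J_2,\dots$ be independent uniform indices in the class. Let $\mathcal M_N$ be the algebra of bounded matrix-valued functions of these indices. It carries the state $\varphi_N=\mathbb E\Tr(\rho\,\cdot)$ and the flow $\sigma_s=e^{\ii s\Omega}$, which is the modular flow at half speed. Define $\nu_A$ by $\varphi_N(\sigma_s(A)A^\dagger)=\int e^{\ii s\omega}d\nu_A$, and put $d\mu_A=e^{-\omega}d\nu_A$. This agrees with the earlier notation.

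We use two facts about the Ocneanu ultraproduct $(\mathcal M,\varphi)$~\cite[Theorem~4.1 and Proposition~4.11]{AH}. First, $\varphi=\lim_{\mathcal U}\varphi_N$ is a faithful normal state whose modular flow acts term by term. Second, a bounded sequence $(A_N)$ represents an element of $\mathcal M$ exactly when it is approximable by sequences of bounded modular spectrum. Equivalently, $\nu_{A_N}$ and $\nu_{A_N^\dagger}$ are tight along $\mathcal U$. These measures then converge weakly to those of the limit element.

By the moment bound in Lemma~\ref{lem:tail}, the sequences $g_i=(\gamma_{J_i})_N$ belong to $\mathcal M$. We claim that
\begin{equation}\label{eq:anti}
 \{\sigma_r(g_i),\sigma_{r'}(g_l)\}=0\qquad(i\ne l).
\end{equation}
For $\delta>0$, the bounded operator $e^{\ii r\Omega-\delta\Omega^2}\gamma_j$ is an integral of $\eta_j(s)$ against a function of Gaussian decay. Cauchy--Schwarz and Eq.~\eqref{eq:sumrule} give
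\[
 \mathbb E\,\bigl\|\{e^{\ii r\Omega-\delta\Omega^2}\gamma_{J_i},\gamma_{J_l}\}X\bigr\|_2^2=O(1/N).
\]
The limiting anticommutator vanishes because $\varphi$ is faithful. Letting $\delta\to0$ and applying the flow proves Eq.~\eqref{eq:anti}.

Let $\mathcal N$ be the von Neumann algebra generated by all $\sigma_s(g_i)$, and put $B_i(s)=\sigma_s(g_i)g_i$. The joint moments are invariant under permutations of $i$. The averages $n^{-1}\sum_{i\le n}B_i(s)$ therefore converge strongly to an element $Z(s)$. By Eq.~\eqref{eq:anti}, this element is central in $\mathcal N$. Since $\mathcal N$ is invariant under the flow, its center is fixed pointwise.

For $z\ge0$ in the abelian algebra generated by the $Z(s)$, permutation invariance gives
\[
 \varphi(zZ(s))=\varphi(zB_1(s))=\varphi(\sigma_s(A)A^\dagger),\qquad A=z^{1/2}g_1 .
\]
Thus $Z(s)$ is the Fourier transform of a random probability measure $\hat\nu$ with mean $\nu_{g_1}$. For $\Gamma=g_1g_2$, Eq.~\eqref{eq:anti} gives
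\[
 \varphi(\sigma_s(\Gamma)\Gamma^\dagger)=\varphi(B_1(s)B_2(s))=\varphi(Z(s)^2).
\]
Hence $\mu_\Gamma$ is the mean of $\hat\mu*\hat\mu$, where $d\hat\mu=e^{-\omega}d\hat\nu$. Jensen's inequality yields $\mu_\Gamma([2y,\infty))\ge\mu_{g_1}([y,\infty))^2$. Using the symmetry of the finite-$N$ measures and weak convergence, we conclude that
\[
 \lim_{\mathcal U}\overline{\int|\omega|\,d\mu_{jk}}
 =2\int_0^\infty\omega e^{-\omega}d\nu_\Gamma
 \ge4y\,\mu_{g_1}([y,\infty))^2
 \ge y\lim_{\mathcal U}\Bigl(\overline{\mu_j(|\omega|\ge y)}\Bigr)^2 .
\]
\qed

\end{document}
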